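# A memory threshold for perfectly complete tests of Slater determinants

Claude

*Autonomous unpublished manuscript*

**Abstract.** A test is perfectly complete if it never rejects a Slater determinant. For $n$ orbitals, such tests are known to be efficient with a quantum register of $n$ levels and to exist with three. We find the register size at which efficiency is lost, and the cost below it. Consider $2\le k\le n/2$ fermions, a fixed infidelity threshold of at most $1/2$, and inputs that may be mixed. With $2\le r\le k+1$ levels, the optimal number of copies is $\binom nk/\binom{n-k+r-1}{r-2}$ up to a factor polynomial in $n$. The lower bound allows adaptive measurements and a register that stays coherent throughout. For $r\ge3$, a register cleared after each pair attains it within a factor $O(k^4)$. At fixed filling the cost is polynomial exactly when $r\ge k-O(\log n)$, even if all inputs are pure. For pure Gaussian targets on $n$ modes and $2\le r\le n$, the cost against mixed inputs is $2^{\,n-r+O(\log^2n)}$. The lower bounds follow from a count of linear syzygies, which is sharp for the Grassmannian and independent of the degree.

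## I. INTRODUCTION

Two copies of a fermionic state, measured jointly, can give an outcome that is impossible for every Slater determinant. Repeating this measurement yields a perfectly complete test whose cost does not depend on the number $n$ of orbitals [1–4]. Chen [5] studied what remains when the copies arrive in sequence and only an $r$-level register links them. For $k$ particles, $n$ levels still give perfect completeness at polynomial cost. Three levels already reject every pure non-determinant with positive probability. The lower bound of Ref. [5] for perfectly complete tests, $\Omega(k/(1+\ln r))$ with a cleared register, leaves open whether three levels are also efficient. We ask how far the register can shrink before the cost ceases to be polynomial, and whether coherence across many copies can replace the missing levels.

At a fixed infidelity threshold, with $2\le k\le n/2$ and mixed inputs allowed, the optimal number of copies is

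$$
T\approx\binom nk\Big/\binom{n-k+r-1}{r-2},\qquad 2\le r\le k+1. \tag{1}
$$

The two sides agree within a factor $O(k^4)$ for $r\ge3$ and $O(n^4)$ for $r=2$. The right side equals $(n-k+1)/k$ at $r=k+1$ and more than doubles with each level removed. At fixed filling, a register of $k/2$ levels therefore needs exponentially many copies. By contrast, a test that may err on both sides needs $O(n^2)$ copies and no quantum memory [5].

For pure Gaussian targets and $2\le r\le n$, the corresponding law is $T=2^{\,n-r+O(\log^2n)}$. The exponent falls with the number of *levels*, so the saving is doubly exponential in the number of qubits.

The lower bound is algebraic. After any record of $t$ copies, the register amplitudes produced by a determinant are $r$ forms of degree $t$ on the Grassmannian. The next copy creates new impossible outcomes only through linear syzygies of these forms. We show that there are at most $\binom{n-k+r-1}{r-2}$ independent syzygies, however large $t$ is. The matching test measures $k+1-r$ particles and stores one hole in $r$ orbitals. Its analysis shows that the measurement preserves, on average, an inverse polynomial fraction of the one-body defect.

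The register models and the link between perfect completeness and quadratic relations come from Ref. [5]. Coherent memory was studied for stabilizer testing in Ref. [6]. Lovitz and Lowe [7] treat perfectly complete tests of varieties, with a limit on the number of jointly measured copies in place of a limit on memory. Our syzygy bound is an analogue, for few generators, of Macaulay's theorem [8]. Reduction to Borel-fixed subspaces is a standard tool for such problems [9, 10]. The upper bounds use an inequality of Hastings and O'Donnell [11], and the case $r=3$ is a quantitative version of the fact that three-term relations cut out the Grassmannian [12]. Reference [5] mentions two further perfectly complete instruments in a supplement that was not available to us. They may overlap with special cases of our test.

Table I compares the bounds. Section II states the theorems, Secs. III and IV prove them for determinants, and Sec. V treats Gaussian targets.

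**TABLE I.** Perfectly complete tests at a fixed infidelity threshold, with mixed inputs allowed. The new lower bounds hold for a coherent register.

| Target and regime | This work | Ref. [5] |
|---|---|---|
| Determinants, fixed filling | Eq. (1); polynomial if and only if $r\ge k-O(\log n)$ | $\Omega(k/(1+\ln r))$ with a cleared register; polynomial at $r=n$ |
| Determinants, fixed $k\ge2$ and $r\ge3$ | $\Theta(n^{\max\{k+2-r,\,1\}})$ | $\Omega(\sqrt n)$ |
| Determinants, $r=2$ | $\binom nk$ within a factor $O(n^4)$, with a coherent register | Impossible with a cleared register |
| Gaussian states, $2\le r\le n$ | $2^{\,n-r+O(\log^2n)}$ | $\Omega(n/(1+\ln r))$ with a cleared register; polynomial at $r=2n$ |

## II. SETTING AND RESULTS

### A. Copies, registers and forms

Let $2\le k\le n/2$, $m=n-k$, $\mathcal H=\bigwedge^k\mathbb C^n$ and $\mathcal N=\binom nk$. Fillings above one half follow by exchanging particles and holes. The infidelity of a state $\rho$ on $\mathcal H$ is $e=1-\max_\phi\langle\phi|\rho|\phi\rangle$, where $\phi$ runs over the targets, here the determinants. Throughout, $0<\varepsilon\le1/2$. A *test* uses a fixed number $T$ of copies, accepts each target with certainty, and rejects each input with $e\ge\varepsilon$ with probability at least $2/3$. A *test against pure inputs* has to meet the last condition only for pure $\rho$.

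With a *coherent register*, each copy is processed by an arbitrary instrument from $\mathbb C^r\otimes\mathcal H$ to $\mathbb C^r$. The instrument may depend on all earlier outcomes. A *cleared register* is the special case in which the register is reset after every second copy.

Let $R_t$ be the space of homogeneous polynomials of degree $t$ in the amplitudes, regarded as functions on the targets. For a subspace $W\subseteq R_t$, the number of linear syzygies is

$$
\operatorname{syz}W=\dim\ker\,(W\otimes R_1\to R_{t+1}),
$$

where the map is multiplication. We write

$$
S_r=\binom{m+r-1}{r-2},\qquad
\frac{\mathcal N}{S_r}=\frac{m+1}{k}\prod_{v=r}^{k}\frac{m+v}{v-1}\ge2^{k+1-r}\quad(2\le r\le k+1). \tag{2}
$$

### B. Two-copy operators

On the ordinary tensor product of two Fock spaces put

$$
J_+=\sum_ia_i^\dagger\otimes a_i,\qquad J_-=J_+^\dagger,\qquad
L=J_++J_-=\frac12\sum_{a=1}^{2n}c_a\otimes c_a,
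$$

where the $c_a$ are Majorana operators with $c_a^2=I$. The operators $J_\pm$ generate the layer pseudospin, and $J_z$ is half the difference of the particle numbers. The Casimir operator $C$ has eigenvalues $J(J+1)$. On two copies with $k$ particles each, $C=J_+J_-=J_-J_+$ and $J\le k$.

Angle brackets denote expectations in $\rho\otimes\rho$. With $\gamma$ the one-body matrix, the one-body defect satisfies [5, 13]

$$
\Delta=\operatorname{Tr}[\gamma(I-\gamma)]=\langle C\rangle=\tfrac12\langle L^2\rangle\ge e, \tag{3}
$$

and $J_\pm$ annihilate two copies of a determinant.

In the Gaussian problem the targets are the pure Gaussian states of either parity, and inputs commute with parity. Then $L(\phi\otimes\phi)=0$ for each target [14], and $\langle L^2\rangle\ge e$ by Appendix F of Ref. [5], where $\langle L^2\rangle$ is written $\Delta_G/4$.

### C. Results

**Theorem 1 (Register law with perfect completeness).** Let $2\le r\le k+1$.

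(i) Every test with a coherent $r$-level register has $T\ge2\mathcal N/(3S_r)$. For $n$ above an absolute constant, every such test against pure inputs has $T\ge\min\{\mathcal N/(4S_r),\sqrt{\mathcal N/(2r)}\}$.

(ii) For $r\ge3$ there is a test with a cleared register and $T\le40k^4\mathcal N/(\varepsilon S_r)$.

(iii) For $r=2$, where $S_2=1$, there is a test with a coherent register and $T=O(n^4\mathcal N/\varepsilon^2)$.

**Theorem 2 (Linear syzygies on the Grassmannian).** Let $t\ge1$ and $2\le r\le k+1$. The maximum of $\operatorname{syz}W$ over $r$-dimensional subspaces $W\subseteq R_t$ equals $S_r$. A subspace of any dimension $r$ satisfies $\operatorname{syz}W\le kr^2\mathcal N/n$.

**Corollary 1 (Threshold at fixed filling).** Fix $\varepsilon$ and $k/n$. A number of copies polynomial in $n$ suffices if and only if $r\ge k-O(\log n)$. This holds in both register models, and also against pure inputs.

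Necessity follows from Theorem 1(i) and Eq. (2), because $\mathcal N$ is exponential in $n$. For sufficiency, the factors with $v\ge k/2$ in Eq. (2) are bounded, and Theorem 1(ii) applies.

**Corollary 2 (Fixed particle number).** Fix $\varepsilon$, $k\ge2$ and $r\ge3$. In both register models the optimal cost is $\Theta(n^{\max\{k+2-r,\,1\}})$.

For $r\le k+1$ this is Theorem 1. For larger $r$, the upper bound uses only $k+1$ levels, and the lower bound follows from the last statement of Theorem 2 and Lemma 1 below.

**Theorem 3 (Gaussian targets).** Let $n\ge5$ and $2\le r\le n$. Set $g=0$ if $r\ge8(\log_2n)^2$, and $g=(\log_2n)^2$ otherwise.

(i) Every test with a coherent $r$-level register has $T\ge2^{n-r-g}/3$. For $n$ above an absolute constant, every such test against pure inputs has $T\ge\min\{2^{n-r-g-3},\,2^{n/2-1}/\sqrt r\}$.

(ii) For $r\ge5$ a cleared register achieves $T\le n^32^{n-r}/\varepsilon$. For $2\le r\le4$ a coherent register achieves $T=O(n^42^n/\varepsilon^2)$.

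At fixed $\varepsilon$, the Gaussian cost is thus polynomial exactly when $r\ge n-O(\log n)$.

## III. LOWER BOUND WITH A COHERENT REGISTER

We bound the rejection probability by a number of syzygies, and then maximize that number.

### A. Allowed subspaces

**Lemma 1 (Rejection requires syzygies).** Let the targets be any unit vectors spanning a space $\mathcal H$ of dimension $\mathcal N$. Suppose that $\operatorname{syz}W\le S$ for all $t$ and all $W\subseteq R_t$ with $\dim W\le r$. Then a perfectly complete procedure with $T$ copies and a coherent $r$-level register rejects $I/\mathcal N$ with probability at most $TS/\mathcal N$.

*Proof.* Add Kraus indices and the initial randomness to the record, so that the register starts in a pure state and each outcome has one Kraus operator. A record $z$ of $t$ copies defines a map $K_z:\mathcal H^{\otimes t}\to\mathbb C^r$. A further outcome $z'$ gives $K_{zz'}=A_{z'}(K_z\otimes I)$, where the $A_{z'}$ depend on $z$ and $\sum_{z'}A_{z'}^\dagger A_{z'}=I$. With $\phi$ running over the targets, define

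$$
U_z=\operatorname{span}\{K_z\phi^{\otimes t}\},\qquad
V_z=\operatorname{span}\{(K_z\phi^{\otimes t})\otimes\phi\}\subseteq U_z\otimes\mathcal H.
$$

A linear functional $f$ on $U_z$ gives the form $\phi\mapsto f(K_z\phi^{\otimes t})$. This identifies $U_z^*$ with a subspace $W_z\subseteq R_t$ of dimension at most $r$. The functionals on $U_z\otimes\mathcal H$ that vanish on $V_z$ are exactly the linear syzygies of $W_z$. Hence, with $P$ denoting orthogonal projectors,

$$
Y_z=P_{U_z}\otimes I-P_{V_z}
$$

is a projector of rank at most $S$.

Take any input state on $T$ copies. Let $\sigma_z$ be the unnormalized state of the register and the next copy, and $\tau_z$ the unnormalized state of the register. The weight in the allowed subspaces is $q_t=\sum_{|z|=t}\operatorname{Tr}(P_{U_z}\tau_z)$, with $q_0=1$.

The operator $E_z=\sum_{z'}A_{z'}^\dagger P_{U_{zz'}}A_{z'}$ lies between $0$ and $I$. Since $A_{z'}V_z=U_{zz'}$, it has expectation one on every unit vector of $V_z$. Thus $E_z\ge P_{V_z}$, and

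$$
q_{t+1}=\sum_{|z|=t}\operatorname{Tr}(E_z\sigma_z)\ge q_t-\sum_{|z|=t}\operatorname{Tr}(Y_z\sigma_z).
$$

By perfect completeness, the final accepting effect is the identity on $U_z$, so it dominates $P_{U_z}$. Acceptance therefore has probability at least $q_T$, and

$$
\Pr(\text{reject})\le\sum_{t<T}\sum_{|z|=t}\operatorname{Tr}(Y_z\sigma_z). \tag{4}
$$

For the maximally mixed input, $\sigma_z=\tau_z\otimes I/\mathcal N$ has norm at most $\operatorname{Tr}\tau_z/\mathcal N$. Each $t$ then contributes at most $S/\mathcal N$.

For continuous outcomes the Kraus operators are densities and the sums are integrals, as in Appendix E of Ref. [5]. The space $U_z$ is the image under $K_z$ of a fixed space spanned by finitely many vectors $\phi^{\otimes t}$. Its projector is therefore measurable, and the statement about the accepting effect holds for almost every record. ∎

Since $I/\mathcal N$ has $e=1-1/\mathcal N\ge\varepsilon$, Lemma 1 and Theorem 2 give the first bound of Theorem 1(i). Appendix C derives the bound for pure inputs from Eq. (4).

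### B. Reduction to Borel-fixed subspaces

Write $x_A$ for the amplitude of the configuration $A=\{a_1<\dots<a_k\}$. Order configurations by $A\le B$ if $a_j\le b_j$ for all $j$, and define the *depth* of $x_A$ as $\sum_j(a_j-j)$. Depth is additive under multiplication and grades each $R_t$. We use two classical facts [15].

(F1) $R_t$ is an irreducible representation of $GL_n(\mathbb C)$. Its highest-weight line is the part of depth zero, and the simple raising operators lower depth by one.

(F2) The chain products $x_{A_1}\cdots x_{A_t}$ with $A_1\le\dots\le A_t$ form a basis of $R_t$.

**Lemma 2 (Shallow basis).** Among the $r$-dimensional subspaces of $R_t$ that maximize $\operatorname{syz}W$, one has a basis $f_1,\dots,f_r$ in which $f_i$ is homogeneous of depth at most $i-1$.

*Proof.* The kernel dimension is upper semicontinuous. The maximizers therefore form a nonempty closed subvariety of the Grassmannian of $r$-planes in $R_t$, invariant under $GL_n$. By Borel's theorem, a connected solvable group acting on a nonempty projective variety has a fixed point [16]. Some maximizer $W$ is thus invariant under the torus and the raising operators.

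Torus invariance makes $W$ graded by depth. By (F1), a nonzero vector of depth $d>0$ is not annihilated by all simple raising operators. If it lies in $W$, then $W$ also contains a nonzero vector of depth $d-1$. The depths in $W$ consequently start at zero and have no gaps. Sorting a homogeneous basis by depth proves the claim. ∎

This step removes the dependence on the number $t$ of earlier copies.

### C. Proof of Theorem 2

The amplitudes of a determinant are the maximal minors of a $k\times n$ matrix $(y_{ja})$. Order monomials lexicographically, with $y_{11}>\dots>y_{1n}>y_{21}>\cdots$. The leading monomial of $x_A$ is then $\prod_jy_{ja_j}$. Different chain products have different leading monomials, because the chain is recovered by sorting the column indices in each row. By (F2), every nonzero form shares its leading monomial with a chain product.

Take the basis of Lemma 2, and make its leading monomials distinct by elimination within each depth. Let $A^{(i)}$ be the largest member of the chain that gives the leading monomial of $f_i$. Its depth is at most $i-1$.

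Suppose that $B\ge A^{(i)}$. The largest column index in row $j$ of the leading monomial of $f_ix_B$ is then $b_j$. This monomial determines $B$, and after division it determines $i$. The products $f_ix_B$ with $B\ge A^{(i)}$ are therefore linearly independent, and

$$
\operatorname{syz}W\le\sum_{i=1}^r\#\{B:B\not\ge A^{(i)}\}. \tag{5}
$$

The term $i=1$ vanishes. For $r\le k+1$, Lemma A1 bounds the others and gives

$$
\operatorname{syz}W\le\sum_{d=1}^{r-1}\binom{m+d-1}{d-1}=S_r.
$$

For arbitrary $r$, each $B$ disjoint from $\{1,\dots,r-1\}$ has $b_j\ge j+r-1$ and dominates every $A^{(i)}$. At most $kr\mathcal N/n$ configurations are not of this kind, which proves the last statement of the theorem.

To attain $S_r$, write $[j]=\{1,\dots,j\}$ and let $W$ be spanned by $x_{[k]}^{t-1}x_{[k+1]\setminus j}$ for $k+2-r\le j\le k+1$. Each $(k-1)$-set $A\supseteq[k+1-r]$ gives a Plücker relation

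$$
\sum_{j\in[k+1]\setminus A}\pm\,x_{[k+1]\setminus j}\,x_{A\cup j}=0,
$$

and hence a nonzero syzygy of $W$. There are $S_r$ such sets. Their syzygies have distinct torus weights and are independent. ∎

## IV. TESTS THAT ATTAIN THE BOUND

### A. One hole in $r$ orbitals

Let $3\le r\le k+1$ and $h=k+1-r$. Draw a Haar-random orbital basis for each pair. Remove $h$ particles from the first copy and record their orbitals $D$. Then project the other $r-1$ particles into a set $B$ of $r$ orbitals disjoint from $D$, and store the position of the hole. With $a_D$ the product of the annihilators in $D$, the Kraus operators are

$$
K_{D,B}=\Big[m\binom kh\Big]^{-1/2}\sum_{i\in B}|i\rangle\langle B|a_i^\dagger a_D.
$$

They form an instrument, because $\sum_{i\notin D}a_ia_i^\dagger=m$ on the range of $a_D$ and $\sum_Da_D^\dagger a_D=\binom kh$.

On the register and the second copy, reject with the effect $F^\dagger F$, where

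$$
F=r^{-1/2}\sum_{i\in B}\langle i|\otimes a_ia_D.
$$

This is an effect because $FF^\dagger$ is an average of $r$ projectors. The two steps compose to

$$
F(K_{D,B}\otimes I)=\Big[rm\binom kh\Big]^{-1/2}(\langle B|\otimes I)\,J_+\,(a_D\otimes a_D). \tag{6}
$$

For a determinant $\phi$, the vector $a_D\phi$ is a multiple of a determinant, so Eq. (6) annihilates $\phi\otimes\phi$. The test is perfectly complete: the second copy has no particle in the orbital of the stored hole.

### B. Rejection probability

Put $w_v=1-C/[v(v+1)]$. For $\kappa\le k$ and $\nu\le m$ define

$$
\Delta(\kappa,\nu)=\Big\langle C\prod_{v=\kappa+1}^{k}w_v\prod_{v=\nu+1}^{m}w_v\Big\rangle. \tag{7}
$$

Summing the squares of Eq. (6) gives the rejection probability per pair,

$$
p=\Big[rm\binom kh\Big]^{-1}\,\mathbb E\sum_D\operatorname{Tr}\big[C\,(a_D\rho a_D^\dagger)^{\otimes2}\big].
$$

Average over the $h$ orbitals of $D$ one at a time with Lemma B1. Using $\binom nh/\binom kh=\prod_{v=r}^k(m+v)/v$ and then Eq. (2), we obtain

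$$
p=\frac{\Delta(r-1,m)}{rm}\prod_{v=r}^k\frac{v+1}{m+v+1}
=\frac{S_r}{\mathcal N}\,\frac{(m+1)(m+r)}{m(n+1)}\,\frac{(k+1)\,\Delta(r-1,m)}{r^2(r-1)}. \tag{8}
$$

The middle fraction is at least $1/2$.

At $r=k+1$, Eq. (8) reads $p=\Delta/[(k+1)(n-k)]$. At half filling this equals the rejection probability of the $n$-level test of Ref. [5].

For $r\le k$ the weights in Eq. (7) vanish on every pseudospin $J\ge r$. We must therefore exclude inputs whose defect is carried almost entirely by large pseudospins. Lemma B3 does so, with the bound

$$
\Delta(r-1,m)\ge\frac{r^2(r^2-1)}{24k^3(k+1)^2}\,\Delta\qquad(3\le r\le k). \tag{9}
$$

In both cases $p\ge S_r\Delta/(16k^4\mathcal N)$. By Eq. (3), $\lceil16\ln3\cdot k^4\mathcal N/(\varepsilon S_r)\rceil$ pairs reject every input with $e\ge\varepsilon$ with probability at least $2/3$. This proves Theorem 1(ii).

### C. One coherent qubit

A cleared qubit accepts every pure state [5]. A coherent qubit can add up the terms of a quadratic relation over many copies. The construction adapts the computation of polynomials by products of small matrices [17], in particular by triangular $2\times2$ matrices with extra linear factors [18]. It applies to both families of targets, with $\mathcal N=2^n$ in the Gaussian case. Let $\delta$ be a sufficiently small constant multiple of $\varepsilon/n^2$.

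*Purity.* In a fixed basis, apply the Kraus operators $(|0\rangle\langle i|+|1\rangle\langle j|)/\sqrt{\mathcal N-1}$, $i<j$, to one copy. Reject if the register and the next copy are found in $(|0\rangle|j\rangle-|1\rangle|i\rangle)/\sqrt2$. This happens with probability $(1-\operatorname{Tr}\rho^2)/[2(\mathcal N-1)]$. Hence $O(\mathcal N/\delta)$ pairs reject with probability at least $2/3$ unless $\rho$ has an eigenvalue of at least $1-\delta$. In the remaining case let $\psi$ be the corresponding eigenvector. If $e\ge\varepsilon$, then $\psi$ has infidelity at least $\varepsilon/2$, so $\|L(\psi\otimes\psi)\|^2\ge\varepsilon/2$.

*Choice of a relation.* Separate measurements on $O(\mathcal N/\delta^2)$ copies estimate $\rho$ within $\delta$ in operator norm with probability at least $0.9$ [19]. The leading eigenvector $\hat\psi$ of the estimate then obeys $\|\hat\psi-\psi\|=O(\delta)$ for a suitable phase of $\psi$. Let $\alpha,\beta$ be leading Schmidt vectors of $2L(\hat\psi\otimes\hat\psi)$, and set

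$$
Q(x)=\sum_{a=1}^{2n}u_a(x)v_a(x),\qquad u_a(x)=\langle\alpha|c_a|x\rangle,\quad v_a(x)=\langle\beta|c_a|x\rangle.
$$

Whatever the estimate, $Q$ vanishes on all targets. The Schmidt rank is at most $2n$, so a successful estimate gives $|Q(\psi)|\ge\sqrt{\varepsilon/n}-O(n\delta)\ge\frac12\sqrt{\varepsilon/n}$.

*Evaluation.* Put $\xi(x)=\langle\hat\psi|x\rangle$, $\eta=1/n$ and $\zeta_a=\xi+\eta u_a$. Direct multiplication gives

$$
\begin{pmatrix}\xi&0\\-\eta v_a&\xi\end{pmatrix}
\begin{pmatrix}\xi&0\\0&\zeta_a\end{pmatrix}
\begin{pmatrix}\xi&0\\\eta v_a&\xi\end{pmatrix}
\begin{pmatrix}\zeta_a&0\\0&\xi\end{pmatrix}
=\xi\zeta_a\begin{pmatrix}\xi^2&0\\\eta^2u_av_a&\xi^2\end{pmatrix}.
$$

Each matrix $G$ on the left defines a map $w\otimes x\mapsto G(x)w$ of norm at most $1+\eta$. Divide it by $1+\eta$ and complete it to an instrument. Start the register in $|0\rangle$ and apply these instruments for $a=1,\dots,2n$ to $8n$ copies. Reject if all the designated outcomes occur and the register ends in $|1\rangle$. On a pure input this event has amplitude

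$$
(1+\eta)^{-8n}\,\eta^2\,\xi^{6n-2}\,Q\prod_a\zeta_a.
$$

The amplitude vanishes on every target. At $\psi$ we have $|\xi|\ge1-O(\delta)$ and $|\zeta_a|\ge1-\eta-O(\delta)$, so its modulus is $\Omega(|Q(\psi)|/n^2)$. Since $\rho\ge(1-\delta)|\psi\rangle\langle\psi|$, one run rejects with probability $\Omega(\varepsilon/n^5)$, and $O(n^5/\varepsilon)$ runs reject with probability at least $0.9$.

The total cost is $O(n^4\mathcal N/\varepsilon^2+n^6/\varepsilon)$. As $\mathcal N\ge\binom n2$, this proves Theorem 1(iii) and the case $r\le4$ of Theorem 3(ii).

## V. GAUSSIAN TARGETS

### A. Lower bound

Restrict targets and inputs to the even sector, of dimension $\mathcal N=2^{n-1}$. The targets form the highest-weight orbit of a half-spin representation. Its amplitudes $x_\mu$ are indexed by the partitions $\mu$ into distinct parts smaller than $n$. Facts (F1) and (F2) hold for the group $\mathrm{Spin}(2n,\mathbb C)$, with containment as the order and $|\mu|$ as the depth [15]. Lemma 2 therefore holds as well.

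Call $\mu$ *$d$-large* if it contains every partition into distinct parts of size at most $d$. If $\mu$ is $(i-1)$-large, then $f_ix_\mu$ is a combination of chain products with last factor $x_\mu$. By (F2), a linear relation among such products splits into one relation among the $f_i$ for each $\mu$. The products are thus independent, and

$$
\operatorname{syz}W\le\sum_{d=1}^{r-1}\#\{\mu:\mu\text{ is not }d\text{-large}\}.
$$

If $\mu$ is not $d$-large, then $\mu_a<\lambda_a$ for some $a$ and some $\lambda$ with distinct parts and $|\lambda|\le d$. This forces $a\le\sqrt{2d}$ and $\lambda_a\le d/a$. So $\mu$ has fewer than $a$ parts of size at least $\lfloor d/a\rfloor$, which leaves at most $2^{d/a-1}n^{a-1}$ choices. Summing the cases $a=1$ and $a\ge2$ separately gives, for $n\ge5$,

$$
\operatorname{syz}W\le2^{r-1}+2^{r/2-1}n^{\sqrt{2r}}\le2^{r+g}.
$$

The last step uses $\sqrt{2r}\log_2n\le r/2+g$. Lemma 1 and Appendix C, with $S=2^{r+g}$, prove Theorem 3(i).

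### B. A test with $r\ge5$ levels

Rotate the Majorana operators by a Haar-random element of $SO(2n)$. For an occupation string $y\in\{0,1\}^n$, let $d_i=a_i$ if $y_i=1$ and $d_i=a_i^\dagger$ otherwise. Let $\Pi_y$ project onto agreement with $y$ in the last $n-r$ modes. Use the Kraus operators $K_y$ on the first copy and the rejecting effect $F_y^\dagger F_y$, where

$$
K_y=r^{-1/2}\sum_{i\le r}|i\rangle\langle y|d_i^\dagger,\qquad
F_y=r^{-1/2}\sum_{i\le r}\langle i|\otimes d_i\Pi_y.
$$

Here $\sum_yK_y^\dagger K_y=I$ and $F_yF_y^\dagger\le I$. Let $\Pi$ project onto equal occupations of the two copies in the last $n-r$ modes. It commutes with $L$ and annihilates the terms of $L$ that belong to those modes. Hence $F_y(K_y\otimes I)=r^{-1}(\langle y|\otimes I)\Pi L$. The test is perfectly complete, and $p=r^{-2}\,\mathbb E\langle L^2\Pi\rangle$.

Average over the measured modes one at a time. Suppose that $v$ modes remain, and put $s_a=c_a\otimes c_a$. The projector onto equal occupations of the last mode is $(I-s_{2v-1}s_{2v})/2$. A rotation averages $s_{2v-1}s_{2v}$ to the mean of $s_as_b$ over $a\ne b$, which is $(4L^2-2v)/[2v(2v-1)]$. The mean projector is therefore

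$$
\frac{v^2-L^2}{v(2v-1)}.
$$

Each common outcome leaves two identical unnormalized states on $v-1$ modes, so Lemma B2 applies at every step $v\ge r+1\ge6$. That step multiplies the total expectation of $L^2$ by at least $(v^2-3v+2)/[v(2v-1)]$. Consequently

$$
p\ge\frac{\langle L^2\rangle}{r^2}\prod_{v=r+1}^n\frac{(v-1)(v-2)}{2v^2}
=\frac{2^{r-n}(r-1)}{n^2(n-1)}\langle L^2\rangle\ge\frac{4\cdot2^{r-n}}{n^3}\,e.
$$

Repeating for $\lceil\ln3\cdot n^32^{n-r}/(4\varepsilon)\rceil$ pairs completes the proof of Theorem 3.

## VI. DISCUSSION

An efficient perfectly complete test needs about $k$ levels for determinants at fixed filling, and about $n$ levels for Gaussian states. Coherence across copies makes a single qubit usable, but it does not move either threshold.

The thresholds concern exact completeness. If a false rejection is tolerated with probability $\delta$, a majority vote over the separate-measurement tests of Ref. [5] needs only $O(n^2\ln(1/\delta))$ copies at fixed $\varepsilon$. Small registers thus separate one-sided from two-sided error exponentially.

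Three gaps remain. For pure inputs our lower bound saturates near $\sqrt{\mathcal N}$, so Eq. (1) is established for them only below that scale. The polynomial factors in the upper bounds have not been optimized. At fixed $k$, the optimal cost for growing $r\ll n$ is undetermined.

## Appendix A: Counting configurations

**Lemma A1.** Let $1\le d\le k\le m$. If $A$ has depth at most $d$, then at most $\Phi(d)=\binom{m+d-1}{d-1}$ configurations $B$ fail to satisfy $B\ge A$.

*Proof.* Send $A$ to the Young diagram $\lambda=(a_k-k,\dots,a_1-1)$ in the $k\times m$ box. Depth becomes size, and the order becomes containment. Since $\Phi$ increases, we may assume $|\lambda|=d$. In the product $\Phi(d)=\prod_{i<d}(1+m/i)$, every factor with $i\le m$ is at least two.

A diagram that misses the cell $(a,b)$ is determined by its first $a-1$ rows and first $b-1$ columns. There are at most $\Phi(a)\Phi(b)$ such diagrams. For $ab\le m$,

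$$
\frac{\Phi(ab)}{\Phi(a)}=\prod_{j=1}^{b-1}\prod_{i=ja}^{ja+a-1}\Big(1+\frac mi\Big)
\ge\prod_{j=1}^{b-1}2^{a-1}\Big(1+\frac m{ja}\Big)\ge\Phi(b),
$$

because $2^{a-1}\ge a$. Thus at most $\Phi(ab)$ diagrams miss $(a,b)$.

Let $\lambda$ have $c$ removable corners. A diagram that does not contain $\lambda$ misses one of them. The rectangle spanned by a corner omits the other corners, so its area is at most $d-c+1$. The count is at most $c\,\Phi(d-c+1)\le c\,2^{1-c}\Phi(d)\le\Phi(d)$. ∎

## Appendix B: The defect after measuring random orbitals

**Lemma B1 (One random orbital).** Let $\sigma\ge0$ act on $\kappa$ particles in $N=\kappa+\nu$ orbitals, and let $u$ be a uniformly random orbital. For every function $f$,

$$
\mathbb E\operatorname{Tr}\big[f(C)(a_u\sigma a_u^\dagger)^{\otimes2}\big]=\frac{\kappa(\kappa+1)}{N(N+1)}\operatorname{Tr}\big[f(C)\,w_\kappa\,\sigma^{\otimes2}\big].
$$

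The same identity holds with $a_u$ replaced by $I-n_u$, where $n_u=a_u^\dagger a_u$, and with $\kappa$ replaced by $\nu$ on the right. In both cases the output lives on the $N-1$ orbitals orthogonal to $u$.

*Proof.* In a basis containing $u$, the operators $a_u\otimes a_u$ and $(I-n_u)^{\otimes2}$ commute with each term of $J_\pm$, and hence with $C$. Anticommutation gives $\sum_{ij}a_i^\dagger a_j\otimes a_j^\dagger a_i=\kappa-C$. The second Haar moment then yields

$$
\mathbb E\,n_u^{\otimes2}=\frac{\kappa(\kappa+1)-C}{N(N+1)},\qquad
\mathbb E\,(I-n_u)^{\otimes2}=\frac{\nu(\nu+1)-C}{N(N+1)}.\qquad∎
$$

**Lemma B2 (Fourth moment).** Let $\sigma\ge0$ act on $N\ge6$ modes. In $\sigma\otimes\sigma$ one has $\langle L^4\rangle\le(3N-2)\langle L^2\rangle$. If $\sigma$ has a definite particle number, then $\langle C^2\rangle\le N\langle C\rangle$.

*Proof.* Normalize $\sigma$ and put $M=2N$. For a four-element set $A\subseteq[M]$, let $c_A$ be the ordered Majorana product and $t_A=\operatorname{Tr}(\sigma c_A)$, which is real. We first show that

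$$
b=\sum_At_A^2\le M(M-2)/8. \tag{B1}
$$

This is equivalent to Theorem 1.5 of Ref. [11]. We reproduce the theta-function argument because the range $M\ge12$ matters here.

Assume $b>0$. The matrix $X_{AB}=t_At_B\operatorname{Re}\operatorname{Tr}(\sigma c_Ac_B)/b$ is positive semidefinite with trace one. It vanishes when $|A\cap B|$ is odd, since $c_A$ and $c_B$ then anticommute. Let $X_j$ be the sum of its entries with $|A\cap B|=j$. The variance of $\sum_At_Ac_A$ is nonnegative, so $b\le1+X_2+X_0$.

The zonal functions of degrees one and three of the Johnson scheme are positive semidefinite kernels [20]. Their values at $|A\cap B|=4,2,0$ are

$$
\Big(1,\ \frac{M-8}{2(M-4)},\ \frac{-4}{M-4}\Big),\qquad
\Big(1,\ \frac{-(M-8)}{(M-4)(M-5)},\ \frac{-24}{(M-4)(M-5)(M-6)}\Big).
$$

Pairing them with $X$ gives

$$
8X_0-(M-8)X_2\le2(M-4),\qquad \frac{24X_0}{M-6}+(M-8)X_2\le(M-4)(M-5).
$$

The sum of these inequalities gives $X_0\le(M-4)(M-6)/8$. The second bounds $X_2+X_0$ by an affine function of $X_0$ with slope $1-24/[(M-6)(M-8)]$, which is nonnegative for $M\ge12$. Substitution gives $X_2+X_0\le(M-4)(M+2)/8$, and Eq. (B1) follows.

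The operators $s_a=c_a\otimes c_a$ are commuting involutions with sum $2L$. Therefore

$$
(2L)^4=24\sum_Ac_A\otimes c_A+(6M-8)(2L)^2-3M(M-2).
$$

Taking expectations and using Eq. (B1) proves the first claim. On a state with $J_z=0$ and definite pseudospin, $L=2J_x$ has second moment $2C$ and fourth moment $6C^2-4C$. This gives the second claim. ∎

**Lemma B3 (Survival of the defect).** Equation (9) holds for every input.

*Proof.* Apply Lemma B1 repeatedly. The pseudospin weights of $\rho\otimes\rho$, multiplied by the two products in Eq. (7), are a positive multiple of the averaged weights of operators $\sigma\otimes\sigma$ with $\kappa$ particles and $\nu$ holes. These weights obey $\langle C^2\rangle\le\theta\langle C\rangle$ with $\theta=\kappa(\kappa+1)$. If $\kappa+\nu\ge6$, Lemma B2 also allows $\theta=\kappa+\nu$. For either choice,

$$
\Delta(\kappa-1,\nu)\ge\Big[1-\frac\theta{\kappa(\kappa+1)}\Big]\Delta(\kappa,\nu),\qquad
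\Delta(\kappa,\nu-1)\ge\Big[1-\frac\theta{\nu(\nu+1)}\Big]\Delta(\kappa,\nu).
$$

Start from $\Delta(k,m)=\Delta$ and lower the number of holes to $k$. For $\nu>k^2$ use the factor $1-k(k+1)/[\nu(\nu+1)]$. The subtracted terms sum to at most $6/5$. For $k<\nu\le k^2$ use

$$
1-\frac{k+\nu}{\nu(\nu+1)}=\frac\nu{\nu+1}\Big(1-\frac k{\nu^2}\Big).
$$

The fractions $\nu/(\nu+1)$ have product at least $1/k$, and $\sum_{\nu>k}k/\nu^2\le1$. Since $1-x\ge4^{-x}$ on $[0,1/2]$,

$$
\Delta(k,k)\ge4^{-11/5}\Delta/k\ge\Delta/(24k).
$$

Next remove particles and holes alternately, $(v,v)\to(v-1,v)\to(v-1,v-1)$, and stop at $(r-1,r)$. Because $r\ge3$, every step starts with at least six orbitals and retains at least the fraction $(v-1)/(v+1)$. Hence

$$
\Delta(r-1,r)\ge\Big[\frac{r(r+1)}{k(k+1)}\Big]^2\,\frac{r-1}{r+1}\,\Delta(k,k).
$$

Finally, on each pseudospin $J\le k$, each product in Eq. (7) either contains the vanishing factor $w_J$ or has all its factors in $[0,1]$. Thus $\Delta(r-1,m)\ge\Delta(r-1,r)$. ∎

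## Appendix C: Pure inputs

**Lemma C1 (A repeated Haar state).** Under the hypotheses of Lemma 1, the mean rejection probability on a Haar-random pure input is at most $TS/\mathcal N+rT^2/(2\mathcal N)$.

*Proof.* The mean state $\Omega_t$ of $t$ copies is the normalized projector onto the symmetric subspace. With $\mathsf S$ the swap of copies $t$ and $t+1$,

$$
\Omega_{t+1}=\frac{(\Omega_t^{1/2}\otimes I)(I+t\mathsf S)(\Omega_t^{1/2}\otimes I)}{\mathcal N+t}.
$$

Accordingly $\sigma_z=\tau_z\otimes I/(\mathcal N+t)+Z_z$, with $\operatorname{Tr}Z_z=t\operatorname{Tr}\tau_z/(\mathcal N+t)$. The partial transpose of $\mathsf S$ is positive. So $Z_z$ has a positive partial transpose on the new copy, and hence also on the register. Partial transposition on $r$ levels increases the trace norm by at most a factor $r$, which gives $\|Z_z\|_1\le r\operatorname{Tr}Z_z$. Thus $\operatorname{Tr}(Y_z\sigma_z)\le(S+rt)\operatorname{Tr}\tau_z/\mathcal N$, and Eq. (4) proves the lemma. ∎

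At resolution $1/5$ in norm, the determinants have a net of $\exp[O(kn\ln k)]$ vectors, obtained by discretizing each orbital. The Gaussian states have one of $\exp[O(n^2\ln n)]$ vectors (Lemma F1 of Ref. [5]). A pure state with $e<1/2$ has squared overlap at least $1/4$ with some net vector. For a Haar-random state and a given vector of norm at most one, this has probability at most $(3/4)^{\mathcal N-1}$. By the union bound, $e\ge1/2$ with probability tending to one as $n\to\infty$, uniformly in $2\le k\le n/2$ and also for Gaussian targets.

For large $n$, a test against pure inputs therefore has mean rejection probability at least $1/2$. One of the two terms in Lemma C1 is then at least $1/4$, so

$$
T\ge\min\{\mathcal N/(4S),\sqrt{\mathcal N/(2r)}\}.
$$

This completes the proofs of Theorems 1(i) and 3(i).
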